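# Recency-Bounded Verification over Unknown Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recency bounding makes model checking of database manipulating systems (DMS) decidable when the initial database is known. We study DMSs that also consult an unknown read-only *master database*, and ask whether a property holds for all master databases. The working database is unbounded and is queried in full first-order logic. The master database has no integrity constraints and is queried existentially, with negated atoms and with joins against working data of any age. Our main result is that recency-bounded model checking of these systems, against MSO-FO properties of the working database, is decidable and Ackermann-complete. A value that leaves the working database and returns counts there as a new element. The result holds for finite and for arbitrary master databases, and hardness holds already for reachability with recency bound 4 and one binary master relation. Reachability becomes undecidable with one universal quantifier over master atoms, one key, or one linear order. It stays decidable when recency is measured by last access instead of insertion.

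## 1 Introduction

Data-aware models of business processes describe a workflow together with the database that it reads and updates. Their verification has been studied for more than two decades [7], and the decidability results fall into two groups.

In the first group, verification is *input-parametric*. The system consults a read-only database, and a property must hold whatever that database contains [6, 9, 10]. This is the guarantee a designer needs, since catalogues and customer tables are not known at design time. The price is a weak working memory: a fixed number of registers, or relations with restricted forms of access [8, 11].

In the second group, the system rewrites a relational database under arbitrary first-order guards, but starts from one known instance. Most results assume that the database stays bounded in size [4, 5]. Abdulla, Aiswarya, Atig, Montali and Rezine [1] replaced this assumption by an under-approximation. In a *$b$-recency-bounded* run of their database manipulating systems, guards read everything, while updates touch only the $b$ youngest elements. They proved that model checking such runs against the logic MSO-FO is decidable. They also proposed carrying under-approximation over to unknown databases, and asked whether recency of *access* can replace recency of insertion.

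In this paper we combine the two settings. We give a DMS an unknown master database. Guards remain first-order in the working relations, are existential in the master relations, and may join the two.

The joins are the source of the difficulty. A guard can test a master fact between a recent element and an arbitrarily old one, and the outcome must agree with every other test in the run. The tested tuples need not form a tree-like structure, so the nested-word encoding of [1] cannot record them.

Our main result is that *input-parametric recency-bounded model checking against MSO-FO is decidable and Ackermann-complete* (Theorem 4.1). Here the master database is unconstrained, and the property speaks about the working database, with a returning value regarded as new. Towards the upper bound, we keep the run fixed and rewrite the master database until its facts depend only on a bounded colouring of the values (Theorem 4.2). An ordinary DMS can guess such a colouring.

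Our bound on the number of colours is Ackermannian, and the lower bound shows that this cost is inherent. Using recursion, existential guards can force an unknown relation to act as a pointer structure of Ackermannian size. For a known database the problem is primitive recursive.

We also show that reachability is undecidable once a universal quantifier, a key or a linear order is allowed on the master database (Theorem 4.3). Finally, input-parametric reachability remains decidable under recency of access (Theorem 7.1).

## 2 Preliminaries

**Databases and queries.** Let $\Delta$ be a countably infinite set of values. An *instance* $I$ of a relational schema $\mathcal R$ is a set of facts over $\Delta$, and $\mathrm{adom}(I)$ is the set of values occurring in it. Nullary relations are called *propositions*. In a formula of $\mathrm{FO}(\mathcal R)$, quantifiers range over $\mathrm{adom}(I)$, while free variables may take any value. Distances and neighbourhoods refer to the Gaifman graph, which joins values that occur in a common fact.

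**Fact 1** (Gaifman locality [15, Ch. 4]). *Two tuples of a finite instance that have isomorphic $3^{q+1}$-neighbourhoods satisfy the same formulas of quantifier rank at most $q$ in that instance.*

**Fact 2** (Extension axioms [14]). *Given a schema without propositions and a number $N$, one can compute in elementary time a finite structure $U$ with the following property. If $B$ has at most $N$ elements, then every embedding into $U$ of an induced substructure of $B$, possibly empty, extends to an embedding of $B$.*

**The logic MSO-FO.** Formulas of MSO-FO [1] are evaluated on infinite sequences of instances. Their atoms are $x<y$, $x\in X$ and $Q@x$. The last one says that the first-order query $Q$ holds at position $x$. One may quantify over positions, over sets of positions, and over the values occurring anywhere in the sequence.

**Ackermannian complexity.** Write $f^{(n)}$ for the $n$-th iterate of $f$. Let $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{(n)}(n)$. The class *Ackermann* consists of the problems decidable in time $F_k(k)$, where $k$ is a primitive recursive function of the input size. Completeness is under primitive recursive reductions [17].

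## 3 Framework

We use a *working schema* $\mathcal R$ and a disjoint *master schema* $\mathcal M$ without propositions. A DMS $\mathcal S$ consists of an initial $\mathcal R$-instance $I_0$ with empty active domain and finitely many *actions* $\langle\vec u,\vec v,Q,\mathit{Del},\mathit{Add}\rangle$, where:

- $\vec u$ are the *parameters* and $\vec v$ are the *inputs*;
- $\mathit{Del}$ is a set of $\mathcal R$-atoms over $\vec u$;
- $\mathit{Add}$ is a set of $\mathcal R$-atoms over $\vec u,\vec v$ in which every input occurs;
- the *guard* $Q(\vec u,\vec v)$ has the form $\exists\vec x.\,\beta$, where $\vec x$ ranges over $\Delta$ and $\beta$ is a Boolean combination of $\mathcal M$-atoms, equalities and $\mathrm{FO}(\mathcal R)$ formulas.

The values of $\vec x$ are called *witnesses*.

**Execution semantics.** Fix an $\mathcal M$-instance $D$, the *master database*, and a bound $b$. A configuration is a finite $\mathcal R$-instance $I$ together with a list of $\mathrm{adom}(I)$ from oldest to youngest. A *$b$-bounded step* chooses an action, parameters among the last $b$ elements of the list, and pairwise distinct inputs outside $\mathrm{adom}(I)$, such that the guard holds in $I$ and $D$. It deletes $\mathit{Del}$ and then inserts $\mathit{Add}$. Values that no longer occur leave the list, and the inputs are appended in order. A *$b$-bounded run over $D$* is an infinite sequence of such steps from $I_0$.

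Thus a value that is still present but is not recent can be queried, but cannot be a parameter or an input. A value that has left can be input again. The *trace* of a run is its sequence of working instances after every input has been given a new name. Traces are considered up to renaming.

When $\mathcal M$ is empty we call the DMS *ordinary*. Its traces are the $b$-bounded runs of [1], where inputs are always new.

**Fact 3** ([1, Theorem 5.1 and Section 6]). *Whether all $b$-bounded traces of an ordinary DMS satisfy an MSO-FO sentence is decidable in primitive recursive time.*

The proof of Fact 3 encodes each step by its action, the recency indices of its parameters, and the set of recent elements that survive. The encodings of the traces satisfying a sentence form an MSO-definable set of infinite nested words. Such a set is $\omega$-context-free [3], so it contains an ultimately periodic word if it is nonempty.

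**Example 3.1.** A purchasing process keeps a growing log of suppliers and audits. A company register, with relations $\mathit{Owns}$ and $\mathit{Sanctioned}$, is the master database. A new supplier $v$ may be fast-tracked under the guard
$$\exists x,y.\ \mathit{Good}(x)\wedge \mathit{Owns}(y,x)\wedge \mathit{Owns}(y,v)\wedge\neg\mathit{Sanctioned}(y).$$
Here $\mathit{Good}(x)$ is the first-order query saying that $x$ has been audited and has passed all its audits. The supplier $x$ may lie arbitrarily deep in the log.

## 4 Input-Parametric Model Checking

We study the following problem.

> **Problem:** PARAMETRIC-MC
> **Input:** A DMS $\mathcal S$, a bound $b$, and an MSO-FO sentence $\varphi$ over $\mathcal R$.
> **Question:** For every master database $D$, does the trace of every $b$-bounded run over $D$ satisfy $\varphi$?

There are two versions, according to whether $D$ must be finite. *Parametric reachability* asks whether, over some $D$, finitely many $b$-bounded steps can make a given proposition true. For this problem the finiteness of $D$ is immaterial. It reduces to the complement of PARAMETRIC-MC by adding an idle action.

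**Theorem 4.1.** *Both versions of PARAMETRIC-MC are decidable and Ackermann-complete. Parametric reachability is Ackermann-hard already for $b=4$, one binary master relation, and guards that are existentially quantified conjunctions of atoms and negated master atoms.*

The upper bound comes from a normal form. For a finite $\mathcal M$-structure $U$, fix a colouring $\chi:\Delta\to U$ that uses each colour infinitely often. Let $D_U$ contain the fact $M(\vec e)$ exactly when $U\models M(\chi(\vec e))$.

**Theorem 4.2.** *From $\mathcal S$ and $b$ one can compute, in Ackermannian time, a finite structure $U$ such that every $b$-bounded run over any master database has the same trace and the same sequence of actions as some $b$-bounded run over $D_U$.*

The restrictions on the master database are needed.

**Theorem 4.3.** *Parametric reachability with $b=4$ and one binary master relation $M$ is undecidable in each of the following cases:*

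1. *guards may have the form $\exists\vec x\,\forall y.\,\beta$;*
2. *only master databases in which the first attribute of $M$ is a key are considered;*
3. *only master databases in which $M$ is a strict linear order on its active domain are considered.*

Section 5 proves Theorem 4.2 and the upper bound. Section 6 proves the lower bounds.

## 5 Decidability of Input-Parametric Model Checking

We first isolate a combinatorial problem, in which requests placed on a tree must be answered consistently using records held by their ancestors. We show that a solution can always be made narrow. We then encode runs in this form and reduce to Fact 3.

### 5.1 Request systems

Fix $\mathcal M$, a finite set of labels, and a number $K$. A *shape* consists of at most $K$ *slots*, a consistent set of $\mathcal M$-literals over the slots, and a set of *patterns*. A pattern is a labelled tuple of distinct slots, and different patterns share no slot. Let $c$ be the number of shapes.

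A *request system* $\mathcal P$ is built on a rooted tree, possibly infinite. We write $T_x$ for the subtree at $x$, and count $x$ among its own ancestors. The system has the following components.

- **Elements.** Each element is either *outer*, or *inner* and *owned* by a node. It is *visible* at $x$ if it is outer or owned by an ancestor of $x$.
- **Records.** A record is a labelled tuple of elements. It is either *outer*, and then contains only outer elements, or is placed at a node where its elements are visible. It is *available* at $x$ if it is outer or placed at an ancestor of $x$.
- **Requests.** A request at a node $t$ is a shape in which some slots are *fixed* to distinct elements visible at $t$. The other slots are *free*. Every free slot lies in a pattern. Every pattern contains a free slot and has no slot fixed to an inner element.

An *answer* to a request at $t$ extends the fixed slots to an injective assignment of all slots that sends each pattern to a record available at $t$. A *solution* consists of an $\mathcal M$-structure $D$ on the elements and, for each request, an answer satisfying its literals in $D$.

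The system has *width* at most $n$ if, for every $x$, at most $n$ elements visible at $x$ occur in records placed in $T_x$ or in fixed slots of requests in $T_x$. For a solution, let $B_x$ be the set of elements visible at $x$ that occur in answers to requests in $T_x$. The *width of the solution* is $\sup_x|B_x|$, which may be infinite.

**Proposition 5.1.** *If a request system of width at most $n$ has a solution, then it has one of width at most $F_{6K+3}(n+K+c+4)$.*

### 5.2 Narrowing a solution

Throughout this subsection each system comes with a given solution, whose structure we call $D$. Another solution is *conservative* if its structure agrees with $D$ on all tuples of outer elements.

**Ranks and types.** The *rank* of a request is $0$ if it has no free slot. Otherwise it is twice the number of free slots plus the number of slots fixed to inner elements. Ranks are at most $2K$. Fixing a free slot lowers a positive rank, and so does declaring outer an inner element in a fixed slot.

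The *type* of a request consists of its shape, the set of slots fixed to inner elements (the *inner slots*), and the outer elements in the other fixed slots. A system of width $n$ has at most $c(n+2)^K$ types.

**Matches.** Let $\tau$ be a type of positive rank. A *match* of $\tau$ at $x$ is an assignment of the free slots which, together with the outer elements of $\tau$,

- is injective,
- sends each pattern to a record available at $x$, and
- satisfies in $D$ every literal that has no inner slot.

A match uses only elements visible at $x$. The answer to a request of type $\tau$ gives a match at the node of that request. Let $\nu_\tau(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of families of matches at $x$ with pairwise disjoint ranges. This number does not decrease along a branch.

**Restriction and sealing.** The *restriction* $\mathcal P|s$ keeps the subtree $T_s$, its requests, and the elements and records that can be used there. The elements visible at $s$ and the records available at $s$ are declared outer. The restriction inherits the given solution, and neither its width nor any rank increases.

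The next lemma disposes of subtrees that have already been narrowed.

**Lemma 5.2.** *Let $\mathcal P$ have width at most $n'$, and let $S$ be a set of pairwise incomparable non-root nodes. Suppose that $\mathcal P|s$ has a conservative solution of width at most $n'$ for every $s\in S$. Then there is a system $\mathcal P'$ of width at most $n'$, on the same tree and elements, with a solution that agrees with $D$ on outer tuples, such that:*

1. *each request of $\mathcal P'$ is a request of $\mathcal P$, or replaces one of larger rank;*
2. *every solution of $\mathcal P'$ is a solution of $\mathcal P$ of the same width;*
3. *for every node $x$ there is a node $x'$ outside all the $T_s$ such that, for all $\tau$, the value $\nu_\tau(x)$ in $\mathcal P'$ equals $\nu_\tau(x')$ in $\mathcal P$.*

*Proof.* Use the new solution in each $\mathcal P|s$ and the given one elsewhere. Two restrictions share only elements that are outer in both. By conservativity we therefore obtain a well-defined solution of $\mathcal P$. It agrees with $D$ on every tuple visible at a node outside the subtrees.

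Consider a request in $T_s$ and a pattern that its new answer sends to a record not available at the parent of $s$. Fix the slots of this pattern at their current values and erase the pattern. Do this for all such patterns, and then delete all records placed in the subtrees. The result is $\mathcal P'$. It is a request system because patterns share no slots, and the combined solution solves it.

Items 1 and 2 are immediate. For item 3, take $x'$ to be the parent of $s$ if $x\in T_s$, and $x$ otherwise.

At a node of $T_s$, the width of $\mathcal P'$ is bounded by that of the new solution of $\mathcal P|s$. At a node outside the subtrees it has not grown, since each newly fixed element occurred in a record of the same subtree. ∎

We construct conservative narrow solutions by induction on the maximal rank $\rho$. If $\rho=0$, the given solution has width at most $n$. Let $\rho>0$, and assume that systems of width $n$ with ranks below $\rho$ have conservative solutions of width at most $f(n)$, where $f$ is nondecreasing and $f(n)\ge n$.

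In the next two lemmas, $\mathcal P$ has width at most $n$ and ranks at most $\rho$. Moreover, $\mathcal T$ is a set of types of rank $\rho$ that contains the types of all its requests of rank $\rho$. Define
$$g(-1,n)=n,\qquad g(j,n)=g\bigl(j-1,f(n+Kj)\bigr),\qquad G(n)=g(n^2,n)+Kn^{K+1}+1.$$

We start with the case where matches are scarce.

**Lemma 5.3.** *If $\sum_{\tau\in\mathcal T}\nu_\tau(x)\le j$ at every node $x$, then $\mathcal P$ has a conservative solution of width at most $g(j,n)$.*

*Proof.* We use induction on $j$. Let $S$ be the set of nodes where the sum equals $j$ for the first time on their branch, and let $s\in S$. Each $\nu_\tau$ with $\tau\in\mathcal T$ is constant on $T_s$.

Choose a maximum disjoint family of matches at $s$ for each $\tau\in\mathcal T$, and let $H$ be the union of all their ranges. Then $|H|\le Kj$. By maximality, $H$ meets every match of a type in $\mathcal T$ at every node of $T_s$.

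Hence each request of rank $\rho$ in $\mathcal P|s$ has a free slot whose value lies in $H$. These values are outer in $\mathcal P|s$. Fix such a slot at its value, and erase its pattern if the pattern has no free slot left. All ranks are now below $\rho$, and the width is at most $n+Kj$. So $\mathcal P|s$ has a conservative solution of width at most $n'=f(n+Kj)$.

If $S$ consists of the root, as it does when $j=0$, we are done. Otherwise apply Lemma 5.2. In $\mathcal P'$ the sum is at most $j-1$ everywhere, and induction gives a solution of width at most $g(j-1,n')$. ∎

Requests with many disjoint matches can be postponed, and then served by matches that nobody else has used.

**Lemma 5.4.** *Suppose that $|\mathcal T|\le n$, and that at every node at most $\ell$ types $\tau\in\mathcal T$ have $\nu_\tau\ge n$. Then $\mathcal P$ has a conservative solution of width at most $G^{(\ell+1)}(n)$.*

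*Proof.* We use induction on $\ell$. For $\ell=0$, apply Lemma 5.3 with $j=n^2$.

Let $\ell>0$ and $n'=G(n)$. Let $S$ be the set of nodes where, for the first time on their branch, $\ell$ types of $\mathcal T$ have $\nu_\tau\ge n'$. Fix $s\in S$, and let $\mathcal T_s$ be these $\ell$ types. Every other type in $\mathcal T$ has $\nu_\tau<n$ throughout $T_s$.

*Postponing requests.* Call a request of $\mathcal P|s$ *postponed* if it still has rank $\rho$ and its type is in $\mathcal T_s$. Truncate each postponed request to its fixed slots and the literals among them, so that its rank becomes $0$. Lemma 5.3 applies to the truncated system with $\mathcal T\setminus\mathcal T_s$. It gives a conservative solution of width at most $g(n^2,n)$. In particular, the set $Z$ of elements visible at $s$ that occur in its answers has size at most $g(n^2,n)$.

*Choosing matches.* Colour the inner elements of $\mathcal P|s$ with $n$ colours so that those fixed in any one request have different colours. The width bound allows this to be done greedily, starting from $s$. The *class* of a postponed request is its type together with the colours in its inner slots. There are at most $n^{K+1}$ classes.

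For each class in turn, choose a match of its type at $s$ that avoids $Z$ and all matches chosen before. Fewer than $n'$ elements are forbidden, and there are $n'$ disjoint matches, so a choice exists. Answer each postponed request with the match of its class. This answer is injective, because the match is visible at $s$ and the inner elements are not.

*Rewriting the structure.* A postponed request has three sorts of literals. Those without free slots hold by the truncated request. Those without inner slots hold by the definition of a match and by conservativity. For each remaining literal, change the structure so that it holds.

A changed tuple contains an inner element, so the solution stays conservative. It also contains an element of a chosen match, which occurs only in the answers of one class. No literal of another request outside that class is affected, nor is any literal of the first two sorts. Within the class, a tuple determines the slots from which it comes: an outer entry does so by injectivity, and an inner entry by its colour. As the shape is consistent, no tuple is assigned two truth values.

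Thus $\mathcal P|s$ has a conservative solution of width at most $n'$. If $S$ consists of the root, we are done. Otherwise apply Lemma 5.2. The system $\mathcal P'$ satisfies our hypotheses with $n'$ and $\ell-1$, and induction gives width at most $G^{(\ell)}(n')$. ∎

*Proof of Proposition 5.1.* Put $n_1=c(n+2)^K$. Lemma 5.4, with $n_1$ in place of both $n$ and $\ell$, completes the induction on $\rho$ with the bound $f'(n)=G^{(n_1+1)}(n_1)$.

To estimate it, consider arguments $n\ge K+c+4$, and suppose that $f\le F_i$ on them, with $i\ge3$. Then
$$G(n)\le F_i^{(2n^2+3)}(n)\le F_{i+1}^{(2)}(n),\qquad f'(n)\le F_{i+2}(2n_1+2)\le F_{i+3}(n).$$
Each of the at most $2K$ induction steps therefore costs three levels. ∎

### 5.3 Encoding a run as a request system

Let $\eta\ge1$ bound the number of inputs of an action and $k$ the number of its witnesses. Let $q$ bound the quantifier rank of the $\mathrm{FO}(\mathcal R)$ formulas in guards. Put
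$$r=3^{q+1},\quad d=(r+1)(b+\eta),\quad L=(k+1)(2d+1)+b,\quad K=L+\eta+k.$$

Fix a $b$-bounded run $I_0,I_1,\dots$ over some master database, and fix witnesses for each step. Step $t$ leads from $I_t$ to $I_{t+1}$. A witness is *external* if it is neither in the current instance nor an input of the step.

Give a new name to each input and each external witness of each step. Let a master fact hold of names when it held of the underlying values. The names involved in any one step denote distinct values, so this is again a run, with the same trace. We may therefore assume that inputs and external witnesses are always new.

Number the positions in the list of $I_t$ from $1$ to $h_t$, and let $p_t=\max(0,h_t-b)$.

**Lemma 5.5.**

1. *Step $t$ changes neither the first $p_t$ entries of the list nor the facts containing them. Moreover, $p_{t+1}\le p_t+\eta$.*
2. *The position of an element never increases. The positions of two elements of a common fact differ by less than $b+\eta$.*

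*Proof.* An update mentions only the last $b$ elements and the inputs. This gives item 1, and shows that a newly inserted fact lies within the last $b+\eta$ positions. Later removals can only decrease positions and their differences. ∎

**The tree.** The nodes are the times $0,1,2,\dots$. A time $x\le t$ is an ancestor of $t$ if $p_y\ge p_x$ for all $y\in[x,t]$. Thus $T_x=[x,x^+)$, where $x^+$ is the first later time with $p_{x^+}<p_x$, or is $\infty$.

The parent of $t>0$ is the last $x<t$ with $p_x\le p_t$, and it satisfies $p_t\le p_{x+1}\le p_x+\eta$. The children of a node have different values of $p$, so there are at most $\eta+1$ of them.

**Records.** A *block* of $I_t$ is a sequence of at most $L$ consecutive elements of its list. Its label gives the isomorphism type of the ordered subinstance that it induces, ignoring propositions, and says whether the block starts at position $1$. Place at $t$ all blocks that end at a position in $(p_t-\eta,p_t]$.

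By Lemma 5.5(1), the first $p_x$ elements and their facts are the same throughout $T_x$. Also, $p$ grows by at most $\eta$ from parent to child. So the records available at $t$ are exactly the blocks within the first $p_t$ positions of $I_t$, with their labels in $I_t$.

**Requests.** In $I_t$, select the last $b+d$ positions and all positions within $d$ of a witness of step $t$. The selected positions, at most $L$ in number, form maximal intervals $J_0,J_1,\dots,J_j$, where $J_0$ is the one at the end of the list.

The request at $t$ has a slot for each selected element, each input and each external witness. The slots of $J_1,\dots,J_j$ are free, and each of these intervals is a pattern with the label of its block. All other slots are fixed. The literals give the truth values of the master atoms of the guard.

**Owners.** An element is *mentioned* at $t$ if it occurs in a record placed at $t$ or in a fixed slot of the request at $t$. Its owner is the nearest common ancestor of all nodes that mention it. There are no outer elements or records.

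This defines a request system $\mathcal P$, and the original witnesses give a solution.

**Lemma 5.6.** *Let $L'=L+b+\eta$. The width of $\mathcal P$ is at most $L'+\eta+k+2(\eta+1)(L'+b)$.*

*Proof.* A node $t$ mentions only its inputs, its external witnesses, and elements among the last $L'$ of $I_t$. Suppose that $e$ is mentioned at some $t\in T_y$ and also outside $T_y$. It is then not an external witness.

If $e$ is mentioned before $y$, it belongs to $I_y$ and to $I_t$. Its position at time $y$ is at least its position at time $t$, which exceeds $p_y-L'$. Hence it lies in $(p_y-L',p_y+b]$.

If $e$ is mentioned at or after $y^+$, it belongs to $I_{y^+}$. The first $p_y$ entries do not change between times $y$ and $y^+$, and $h_{y^+}<p_y+b$. So its position at time $y^+$ lies in the same interval.

There are therefore at most $2(L'+b)$ such elements for each $y$. Finally, an element visible at $x$ and mentioned in $T_x$ is mentioned either at $x$, or both inside and outside $T_y$ for some child $y$ of $x$. ∎

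**Lemma 5.7.** *If $D'$ is the structure of any solution of $\mathcal P$, then the steps of the given run form a run over $D'$.*

*Proof.* Fix $t$, and let $\pi$ map the original value of each slot to its value in the new answer. The map $\pi$ is injective. It fixes $J_0$, the inputs and the external witnesses. It maps each other $J_i$ isomorphically onto a block of $I_t$.

Let $\vec a$ list the parameters and the witnesses in $\mathrm{adom}(I_t)$. By Lemma 5.5(2) and the choice of $d$, the $r$-ball around an entry of $\vec a$ lies inside that entry's interval, together with every fact meeting the ball. The same holds for $\pi(\vec a)$. Here we use that an interval cut short at position $1$ has an image that also starts at position $1$.

Thus $\vec a$ and $\pi(\vec a)$ have isomorphic $r$-neighbourhoods in $I_t$. By Fact 1, the working subformulas of the guard keep their truth values; values outside $\mathrm{adom}(I_t)$ affect them only through equalities. Equalities are preserved by injectivity, and master atoms by the literals of the request. So the guard holds. ∎

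*Proof of Theorem 4.2.* The numbers $K$ and $c$ and the bound of Lemma 5.6 are elementary in the size of $\mathcal S$ and $b$. By Proposition 5.1, $\mathcal P$ has a solution of width at most $N$, where $N$ is Ackermannian and independent of the run. Take $U$ from Fact 2 for this $N$.

Working down the tree, we map the elements to $U$ so that the map is an embedding on every set $B_x$ of this solution. This is possible because the elements of $B_x$ not owned by $x$ belong to the set of its parent. Each answer lies in one $B_x$, so its literals hold in $U$. Rename the elements injectively into $\Delta$, giving each a value whose colour is its image in $U$. By Lemma 5.7 we obtain a run over $D_U$. ∎

### 5.4 Concluding the reduction

**Arbitrary master databases.** We build an ordinary DMS $\mathcal S_U$ that stores the colour of each working element in additional unary relations. Each action of $\mathcal S$ is split according to the colours of its parameters and inputs, and according to which parameters occur in no $\mathcal R$-fact after the update. The last condition is first-order. The new action inserts the colours of the inputs and deletes those of the disappearing parameters, so that the active domain evolves as in $\mathcal S$.

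In the guard we distinguish, for each witness, whether it is a working element, an input, or an external value. We also distinguish its colour and the equalities between external witnesses. Master atoms then become truth constants, and the guard becomes a first-order formula over the extended working schema.

With the colours forgotten, the traces of $\mathcal S_U$ are those of $\mathcal S$ over $D_U$. By Theorem 4.2 these are its traces over all master databases. Fact 3 now decides the problem in Ackermannian time.

**Finite master databases.** Add a unary master relation $A$, whose members we call *marked*. Let $\mathcal S^A$ be obtained by replacing each atom $M(\vec x)$ with $M(\vec x)\wedge\bigwedge_iA(x_i)$, and by splitting each action according to which inputs are marked. Let $U$ be given by Theorem 4.2 for $\mathcal S^A$. In $\mathcal S^A_U$, the colour of an element says whether it is marked.

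Let $\theta$ say that only finitely many marked elements stay forever. It is expressible in MSO-FO: after some time, every marked input is eventually removed. We claim that some trace of $\mathcal S$ over a finite master database violates $\varphi$ if and only if some trace of $\mathcal S^A_U$ satisfies $\theta\wedge\neg\varphi$.

From left to right, interpret $A$ as the active domain of the master database and apply Theorem 4.2.

For the converse, choose such a trace with an ultimately periodic encoding. Over each period, both $h_t$ and the number of marked elements change by constant amounts. So $h_t-\min_{t'\ge t}h_{t'}$ is bounded. By Lemma 5.5(1), all but boundedly many elements of $I_t$ stay forever. By $\theta$, the number of marked elements of $I_t$ is therefore bounded, say by $m$.

Take $W$ from Fact 2 for $m+\eta+k$, and view the trace as a run of $\mathcal S^A$ over $D_U$. Follow this run while maintaining an embedding of the marked working elements into $W$. At each step, extend the embedding to the marked inputs and witnesses. Give the unmarked elements distinct values outside $W$. This produces a run of $\mathcal S$ over the finite database $W$ with the same trace.

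The claim and Fact 3 complete the upper bound of Theorem 4.1.

## 6 Lower Bounds

Given a two-counter machine and a number $k$, it is Ackermann-hard to distinguish machines that halt with counters below $F_k(k)$ from machines that never halt. Indeed, a counter machine can run an Ackermannian decision procedure and loop when it rejects. We reduce this problem to parametric reachability.

A counter will be a recent element $u$ that points to an old element $y$ through a master fact $M(u,y)$. An existential guard cannot say that $y$ is unique. The system must rule out the other candidates one at a time, and it finds them using pointers that it already knows how to check.

**Stack programs.** We keep the working elements in a chain, in order of age, using relations $\mathit{Next}$ and $\mathit{Top}$ and a few sentinels. With $b=4$, an action can push an input, or relabel or remove one of the three topmost elements. Propositions hold a finite control. Unary labels hold return addresses and local control information, so we can write recursive procedures. A *test* is a guard, and a failed test blocks. Finite case distinctions are distributed over several actions.

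### 6.1 Pointers

The lower part of the chain is a list $z_1,z_1^\circ,z_2,z_2^\circ,\dots$ of *entries* $z_l$ and their *companions* $z_l^\circ$. The entries form an ordered tree with root $z_1$ and height at most $\kappa=k+3$, and each is labelled with its depth. The children of an entry are consecutive entries and form a *group*. Labels say whether an entry is the first of its group, and whether it is the last. A group is *complete* once it has a last member.

Let $y_0,\dots,y_j$ be the path from the root to an entry $y$. An element $u$ *points to* $y$ if, for $1\le i\le j$, the group containing $y_i$ is complete and $y_i$ is its only member $z$ with $M(u,z)$. For a given depth $j$ this target is unique, and it is unaffected when the list grows. Each pointer is labelled with its depth.

We maintain three invariants.

- **(I1)** Every entry has at most one group of children.
- **(I2)** Every entry other than the root points to its parent.
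- **(I3)** The companion of the $l$-th member of a group points to $z_l$.

Define
$$\mathit{Child}_i(z;\vec y)\equiv\mathit{Depth}_i(z)\wedge\bigwedge_{1\le l<i}M(z,y_l),$$
$$\mathit{Path}_j(u;\vec y)\equiv\mathit{Depth}_0(y_0)\wedge\bigwedge_{1\le i\le j}\bigl(\mathit{Child}_i(y_i;\vec y)\wedge M(u,y_i)\bigr).$$

Suppose that $y_0,\dots,y_{i-1}$ is a path from the root. Then $\mathit{Child}_i(z;\vec y)$ holds exactly for the children of $y_{i-1}$. Indeed, children satisfy it by (I2). Conversely, if $z$ satisfies it, then (I1) and (I2) show, one depth at a time, that the proper ancestors of $z$ are the $y_l$.

It follows that if $u$ points to an entry of depth $j$, then the path to that entry is the only solution of $\mathit{Path}_j(u;\vec y)$. Conjunctive guards can therefore test that two pointers have equal or consecutive targets.

**Certifying a pointer.** The procedure $\mathrm{Certify}(u,j)$ is called with $u$ on top of the chain. For $i=1,\dots,j$ it does the following.

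1. Push an element $v$ as a pointer of depth $0$. Its target is $z_1$.
2. Test that there are $\vec y$ and $z$ with $\mathit{Path}_{i-1}(u;\vec y)\wedge\mathit{Child}_i(z;\vec y)$ such that $z^\circ$ and $v$ have the same target. In the same test, determine whether $M(u,z)$ holds and whether $z$ is last.
3. If $z$ is last, check that $M(u,z)$ was found true exactly once for this $i$. Remove $v$ and proceed to the next $i$.
4. Otherwise push $v'$ and call $\mathrm{Certify}(v',j')$ for a guessed $j'$. Test that the target of $v'$ is the entry after that of $v$. Remove $v$, and return to instruction 2 with $v'$ as $v$.

Call $u$ *prepared for* $y$ if $M(u,\cdot)$ consists exactly of the non-root entries on the path to $y$.

**Lemma 6.1.** *Assume (I1)–(I3).*

1. *If $\mathrm{Certify}(u,j)$ returns, then $u$ points to an entry of depth $j$.*
2. *Let $y$ have depth $j$ and be the root or a member of a complete group. If $u$ is prepared for $y$, then the call can return, given suitably prepared inputs.*

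*Proof.* For item 1, use induction on the length of the execution. At the start of round $i$, the element $u$ points to an entry $y_{i-1}$ of depth $i-1$. The successive elements $v$ point to $z_1,z_2,\dots$. By (I3), instruction 2 therefore visits the children of $y_{i-1}$ in order. The round ends only at a last member, after exactly one positive test. So $u$ points to a child of $y_{i-1}$.

For item 2, use induction on the order in which groups were created. By (I3), each target needed for some $v'$ is the target of a companion in a group on the path to $y$. In the construction below, a companion is certified before its own group is complete. Its target is therefore the root or lies in an earlier complete group. ∎

### 6.2 Building the list

The program first pushes $z_1$ and $z_1^\circ$. To add an entry, it pushes and certifies $z$, and then pushes and certifies $z^\circ$. Let $z^-$ be the previous entry.

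- If $z^-$ belongs to an incomplete group, the program tests that $z$ and $z^-$ have the same target, and that the target of $z^\circ$ follows that of the companion of $z^-$.
- Otherwise $z$ starts a group. The program tests that $z^\circ$ points to $z_1$ and that $z$ points to the next parent.

Parents are taken in preorder among the entries of depth less than $\kappa$. The first is $z_1$. After a parent $y$ of depth at most $\kappa-2$ comes its first child. After a parent $y$ of depth $\kappa-1$ comes the next sibling of the deepest non-root entry on the path to $y$ that is not last. As $y$ is the target of $z^-$, these conditions can be tested with $\mathit{Path}$, $\mathit{Next}$ and the labels.

The program then labels $z$ as an entry, and guesses whether it is last. By Lemma 6.1(1), the invariants hold in every execution over every master database.

By Lemma 6.1(2), there is an execution in which a group started when the list has $n$ entries receives $n$ members. Its inputs are all new, so we can choose a finite master database in which each is prepared for its intended target.

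In this execution, fully expanding an entry of depth $\kappa-i$ takes the length of the list from $n$ to $E_i(n)$, where
$$E_0(n)=n,\qquad E_{i+1}(n)=E_i^{(n)}(2n).$$
By induction, $E_{i+1}(n)\ge F_i(n)$ for $n\ge1$. The final length is
$$E_{k+3}(1)=E_{k+1}\bigl(E_{k+1}(4)\bigr)\ge F_k(k).$$

### 6.3 Simulating the machine

*Proof of the lower bound in Theorem 4.1.* The program stops building at a guessed moment. It then keeps two certified pointers on top of the chain, a pointer to $z_{l+1}$ representing the counter value $l$. Both initially point to $z_1$.

To execute an instruction, it treats the two counters in turn. It pushes and certifies a new pointer, compares its target with that of the old pointer as the instruction requires, and removes the old pointer, which is third from the top. A zero test checks that the target is $z_1$.

The simulation is faithful over every master database. Over a suitable one, it can follow any finite computation whose counters stay below $F_k(k)$. All guards have the form stated in the theorem. ∎

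*Proof of Theorem 4.3.* Push a chain of elements labelled $\mathit{Cell}$, of guessed length. In case 3, require each cell to be $M$-greater than the previous one. In the three cases, let $u$ point to the cell $x$ when, respectively:

1. $M(u,x)\wedge\forall y.\,(\mathit{Cell}(y)\wedge M(u,y)\to y=x)$;
2. $M(u,x)$;
3. $\exists x'.\,\mathit{Cell}(x')\wedge\mathit{Next}(x,x')\wedge M(x,u)\wedge M(u,x')$.

In each case the target is unique without certification. A suitable finite master database lets any finite sequence of new inputs point to any chosen cells other than the last. The simulation above now works with no bound on the counters, and reaches the halting state exactly when the machine halts. In case 1, the universal quantifiers in one guard merge into one. ∎

## 7 Recency of Access

Change the semantics so that each step moves its surviving parameters to the end of the list, in their current order, before appending the inputs. Call the resulting runs *$b$-access-bounded*. An element can now share facts with unboundedly many others, so Lemma 5.5(2) fails. We use a different argument, which covers reachability only and gives no complexity bound.

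**Theorem 7.1.** *Parametric reachability is decidable for $b$-access-bounded runs.*

*Proof.* Consider a finite run ending when the target proposition first holds, renamed as in Section 5.3. Lemma 5.5(1) remains true. The steps therefore form a tree of branching at most $\eta+1$, as before.

*Episodes.* Call the steps of a subtree $T_x$ an *episode*, and let $Z$ consist of the first $p_x$ elements. The episode does not change the facts that meet $Z$. Call the other working elements *live*. There are at most $b$ live elements at the start, and at most $b$ at the end unless the episode ends the run. These elements form its *boundary*; for an episode ending the run we take only the initial ones. Its other inputs and its external witnesses are *private*.

The *kind* of an episode specifies, up to renaming:

- whether $Z$ is empty, and which live elements share a fact with $Z$;
- the ordered instance on the live elements at the start, including the propositions;
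- the corresponding instance at the end, or the fact that the episode ends the run.

There are finitely many kinds. We regard an episode abstractly, as a sequence of updates of the live part that respects its kind. Its tree is determined by this sequence. There are finitely many episodes of each height, and they can be listed.

*Contexts.* Colour each tuple of at most $k$ distinct elements of $Z$ by two pieces of data. One is its atomic master type together with the boundary. The other is its rank-$q$ type in the instance formed by the facts meeting $Z$, with the boundary elements occurring there as constants. Call any finite family of tuples with such colours a *context*.

By Feferman–Vaught composition [16], the working subformulas of a guard can be evaluated from the live part and the colour of the tuple of witnesses in $Z$. That colour also determines the master atoms without private elements.

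An episode is *executable* in a context if all its guards can be satisfied by choosing witnesses and consistently assigning truth values to the master atoms with private elements. This is a computable existential first-order property of the context. In a run, an episode can be replaced by any episode of the same kind that is executable in its context, since no other step refers to private elements.

*Claim.* If $\sigma_i$ is executable in $H_i$ for $i=1,2,\dots$, all the $\sigma_i$ being of one kind, then $\sigma_i$ is executable in $H_j$ for some $i<j$.

A *template* is a colour together with an assignment of constant symbols to some positions. Start with the templates that have no constants, so that each tuple fits some template. For a template with an unassigned position, count the largest number of fitting tuples of $H_i$ with pairwise disjoint unassigned parts.

- If this number is unbounded in $i$, pass to a subsequence on which it tends to infinity, and keep the template.
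- Otherwise, in each $H_i$ a set of bounded size meets all the unassigned parts. Name its elements by new constants, and replace the template by those that assign one more position to one of them.

This process terminates. Pass to a further subsequence on which the same equalities between constants hold, and the same fully assigned templates are realised. Let $i$ be its first index and let $j$ be large.

For each step of $\sigma_i$, replace the tuple used in $H_i$ by a tuple of $H_j$ that fits the same template, and whose unassigned part avoids the constants and all earlier choices. Colours are preserved. Entries coincide only where they coincided before, so the truth values remain consistent. This proves the claim.

*The algorithm.* Search for $h$ such that, in every context, whenever an episode of height $h+1$ is executable, so is an episode of the same kind and height at most $h$. For each $h$ this is a finite set of implications between existential sentences, and is decidable. If no such $h$ existed, the counterexamples for some kind would contradict the claim.

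Once $h$ is found, replacing all episodes of height $h+1$ lowers the height of any run that is higher than $h$. It therefore suffices to check the finitely many runs of height at most $h$. ∎

## 8 Related Work

The DMS model, recency bounding and MSO-FO are due to Abdulla et al. [1]. Their decidability theorem is the case of Theorem 4.1 with an empty master schema, and is the last step of our algorithm. Abdulla, Aiswarya, Atig and Montali [2] later added ordered numerical attributes. In their model, recency-bounded reachability is ExpTime-complete and LTL model checking is undecidable.

Input-parametric verification with bounded working memory is treated in [6, 9, 10]. Hierarchical artifact systems [11] add unbounded relations, accessed by inserting and retrieving single tuples. Calvanese et al. [8] decide safety with unbounded relations under a locality condition on updates, or for tree-like schemas. These models support features such as keys, order or arithmetic, but their decidable classes do not allow arbitrary first-order queries over an unbounded working database. Theorem 4.3 shows that keys and order cannot be added to our model, so the results are incomparable.

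The closest technical precedent is the theorem of Eiter, Gottlob and Gurevich [12] that existential second-order sentences with first-order prefix $\exists^*\forall\exists^*$ define regular languages of finite strings with successor. Our problem has a similar form: there is a master database such that every step has witnesses. The idea of redirecting distant witnesses to a few representatives, and adjusting the quantified relations, goes back to their work. A string position has boundedly many neighbours, whereas a working element can take part in unboundedly many steps, and witnesses disappear as a run unfolds. Our lower bound exploits the first difference, and Section 5.2 handles both.

The alternative between many disjoint tuples and a small hitting set is that of the sunflower lemma [13]. Checking a large structure by means of smaller ones follows the yardstick method of Stockmeyer [18].

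## 9 Conclusion

We have shown that recency bounding supports verification for all unconstrained master databases that are queried existentially, with full first-order guards and MSO-FO specifications on an unbounded working database. The problem is Ackermann-complete, and one computable, finitely coloured master database exhibits all recency-bounded traces of a given system.

Two questions remain open. For recency of access we have treated reachability, and we do not know whether input-parametric model checking against all of MSO-FO is decidable. It would also be useful to determine which integrity constraints on the master database preserve decidability.
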